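\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,url,cite}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bO}{\boldsymbol{0}}
\newcommand{\Vc}{\mathcal{V}_c}
\newcommand{\brho}{\mathcal{B}(\rho)}
\newcommand{\BP}{\mathcal{B}_P(\varepsilon)}
\newcommand{\sat}{\mathrm{sat}_\lambda}

\begin{document}

\title{A short stability proof for a flatness-based\\
saturated quadcopter controller}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In flat coordinates, the translational motion of a quadcopter is
linear, and its input limits can be enforced through a convex set.
Do, Blanchini and Prodan amplify a stabilizing gradient feedback and
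scale it back radially into this set. They show that an ellipsoid,
selected by a matrix inequality, is invariant and that the state
converges exponentially inside it, for every amplification
$\gamma\geq1$. This note gives a shorter proof of their full result.
The controller applies the largest admissible gain not exceeding
$\gamma$, so it suffices to check that the gain one is admissible.
The proof needs no estimate of the saturated input, no separate
analysis of saturated states, no $\mathcal S$-procedure and no
appeal to Nagumo's theorem. Under the same matrix inequalities, it
applies to any linear system whose input set is closed, convex and a
neighborhood of the origin.
\end{abstract}

\begin{IEEEkeywords}
Quadcopter, saturated control, convex input constraints, invariant
ellipsoids, gain margin.
\end{IEEEkeywords}

\section{Introduction}
A quadcopter's position controller has to cope with nonlinear
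dynamics and with limits on thrust and tilt. Differential flatness
removes the nonlinearity, at the price of coupling the limits
\cite{nguyen}. For the resulting problem, Do, Blanchini and Prodan
\cite{source} introduced a saturation that preserves the direction of
the input. Their main result \cite[Prop.~4]{source} guarantees
constraint satisfaction, invariance of an ellipsoid and exponential
stability. The design is developed further in \cite{enhance,lowcomp}.

The mechanism behind this result is classical. Raising the gain of a
Riccati-type feedback preserves the decrease of its quadratic
Lyapunov function \cite{safonov,blanchini}. This gain margin underlies
the saturated designs of Gutman and Hagander \cite{gutman} and the
low-and-high gain method \cite{saberi}. Closest to the viewpoint taken
here are the works of Komaee \cite{komaee} and Lohmann \cite{lohmann},
who vary the gain of a linear quadratic regulator online in the
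presence of input saturation. Neither the gain margin nor the idea of
a variable gain is new in this note.

The usual proofs, however, examine what the saturation returns. For
componentwise saturation, one compares signs and magnitudes in the
saturated and unsaturated channels. In \cite{source}, the
$\mathcal S$-procedure bounds the nominal input from above, and the
norm of the saturated input is bounded from below. The Lyapunov
derivative is then estimated in two regimes, and Nagumo's theorem
gives invariance.

We keep the Lyapunov function and drop this analysis. The saturation
is defined by a maximization, and one feasible point is enough to
bound a maximum from below. Specifically, this note:
\begin{itemize}
\item proves \cite[Prop.~4]{source}, with no added assumption, from
one feasibility check and one differentiation;
\item evaluates the optimization problem in that statement in closed
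form;
\item determines in which sense its optimal level is the largest, for
the Lyapunov matrices used in \cite{source} and the largest admissible
input ball.
\end{itemize}

Section~\ref{sec:model} fixes the setting, and Section~\ref{sec:main}
contains the complete proof. Section~\ref{sec:example}, which the
proof does not use, treats the numerical design of \cite{source}.
Section~\ref{sec:conclusion} concludes.

\emph{Notations:} Vectors are bold, and $\succ,\succeq$ denote the
usual order on symmetric matrices. We write
$\|\bxi\|_P^2=\bxi^\top P\bxi$,
$\brho=\{\bv:\|\bv\|_2^2\leq\rho\}$ and
$\BP=\{\bxi:\|\bxi\|_P^2\leq\varepsilon\}$. Invariance always refers
to forward time.

\section{Model and prerequisites}
\label{sec:model}

\subsection{Dynamics and constraints in the flat output space}
Let $\bxi\in\R^6$ collect the position and velocity of the vehicle,
and let $\bv\in\R^3$ be its acceleration. The linearized model of
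\cite{source} is
\begin{equation}
\dot\bxi=A\bxi+B\bv,
\label{eq:sys}
\end{equation}
with $A=\begin{bmatrix}\bO_3&\bI_3\\ \bO_3&\bO_3\end{bmatrix}$ and
$B=\begin{bmatrix}\bO_3\\ \bI_3\end{bmatrix}$. Given gravity $g$, a
thrust bound $T_{max}>g$ and a tilt bound
$\epsilon_{max}\in(0,\pi/2)$, the input must lie in\footnote{The
definition printed in \cite{source} has $(v_3^2+g)^2$ in the cone
constraint. The derivation there shows that $(v_3+g)^2$ is meant.}
\begin{equation}
\begin{aligned}
\Vc=\Big\{\bv:\;&v_1^2+v_2^2+(v_3+g)^2\leq T_{max}^2,\\
&\sqrt{v_1^2+v_2^2}\leq(v_3+g)\tan\epsilon_{max}\Big\}.
\end{aligned}
\label{eq:Vc}
\end{equation}
This intersection of a ball and a circular cone is closed and convex,
and has the origin in its interior. Section~\ref{sec:main} uses no
other property of $\Vc$ and no structure of $(A,B)$.

\subsection{Saturation function}
The saturation of \cite{source} is
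\begin{equation}
\sat(\bw)=
\begin{cases}
\bw,&\bw\in\Vc,\\
\max\{\lambda:\lambda\bw\in\Vc\}\,\bw,&\bw\notin\Vc.
\end{cases}
\label{eq:sat}
\end{equation}
The set $\{\lambda:\lambda\bw\in\Vc\}$ is a closed interval containing
$0$, and it contains $1$ exactly when $\bw\in\Vc$. Thus
\eqref{eq:sat} reads
\begin{equation}
\sat(\bw)=\max\{\lambda\in[0,1]:\lambda\bw\in\Vc\}\,\bw.
\label{eq:sat1}
\end{equation}

\section{Saturated control analysis}
\label{sec:main}

\subsection{Closed-loop characterization}
For the quadcopter data, and with $\varepsilon$ maximal subject to
\eqref{eq:lmi}, the next statement is \cite[Prop.~4]{source}.

\begin{prop}
\label{prop:main}
Let $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and let
$\Vc\subseteq\R^m$ be closed and convex with $\brho\subseteq\Vc$,
$\rho>0$. Suppose that $P\succ0$, $\alpha>0$, $\varepsilon>0$ and
$\tau\geq0$ satisfy
\begin{gather}
(A-BB^\top P)^\top P+P(A-BB^\top P)\preceq-\alpha P,
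\label{eq:ric}\\
\begin{bmatrix}P&\bO\\ \bO&-\varepsilon\end{bmatrix}
-\tau\begin{bmatrix}PBB^\top P&\bO\\ \bO&-\rho\end{bmatrix}\succeq0.
\label{eq:lmi}
\end{gather}
For any $\gamma\geq1$, apply $\bv=\sat(-\gamma B^\top P\bxi)$ to
\eqref{eq:sys}. Then:
\begin{enumerate}
\item $\bv\in\Vc$ for every $\bxi\in\R^n$;
\item $\BP$ is invariant, and every solution starting in it obeys
\begin{equation}
\|\bxi(t)\|_P^2\leq e^{-\alpha t}\|\bxi(0)\|_P^2,\qquad t\geq0.
\label{eq:decay}
\end{equation}
In particular, the origin is exponentially stable and attracts all of
$\BP$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
Put $\by=B^\top P\bxi$ and $V=\bxi^\top P\bxi$. With $s=\gamma\lambda$
in \eqref{eq:sat1}, the control is
\begin{equation}
\bv=-k\by,\qquad k=\max\{s\in[0,\gamma]:-s\by\in\Vc\},
\label{eq:gain}
\end{equation}
which gives 1).

If $V\leq\varepsilon$, the two diagonal blocks of \eqref{eq:lmi} give
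\begin{equation}
\tau\|\by\|_2^2\leq V\leq\varepsilon\leq\tau\rho.
\label{eq:chain}
\end{equation}
Here $\tau>0$ because $\varepsilon>0$, so $-\by\in\brho\subseteq\Vc$.
Thus $s=1$ is feasible in \eqref{eq:gain}, and $k\geq1$. By
\eqref{eq:ric},
\begin{equation}
\dot V=2\bxi^\top P(A-BB^\top P)\bxi-2(k-1)\|\by\|_2^2\leq-\alpha V.
\label{eq:Vdot}
\end{equation}

If a solution had $V(0)\leq\varepsilon<V(t_1)$ with $t_1>0$, then at
the last time before $t_1$ with $V=\varepsilon$ we would have
$\dot V\geq0$, contrary to \eqref{eq:Vdot}. Hence $\BP$ is invariant.
Within it, \eqref{eq:Vdot} says that $e^{\alpha t}V$ is nonincreasing,
which gives \eqref{eq:decay}.
\end{IEEEproof}

\begin{remark}[Well-posedness]
\label{rem:wp}
From each initial state, the closed loop has a unique $C^1$ solution
on $[0,\infty)$. The regularity needed for this is stated without
proof in \cite[Rem.~2]{source}, and follows from \eqref{eq:gain}
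alone. Indeed,
\[
1/k=\min\{r\geq1/\gamma:-\by\in r\Vc\}
\]
is a truncated Minkowski gauge. It is finite because
$\brho\subseteq\Vc$, and convex in $\by$ because
$a\Vc+b\Vc=(a+b)\Vc$ for $a,b\geq0$. A finite convex function on
$\R^m$ is locally Lipschitz \cite[Thm.~10.4]{rockafellar}. As
$0<k\leq\gamma$, the field $A\bxi-kB\by$ is therefore locally
Lipschitz with linear growth, and the standard global existence and
uniqueness theorem applies.
\end{remark}

\begin{remark}[Comparison]
Inequality \eqref{eq:Vdot} is the classical gain margin, and is common
to this proof and to \cite{source}. The saving lies in reaching
$k\geq1$ without asking whether the input saturates or how large it is
when it does. Moreover, \eqref{eq:chain} replaces the
$\mathcal S$-procedure, and strict decrease on the boundary replaces
Nagumo's theorem. This comparison is with the text of \cite{source}.
Of \cite{enhance,lowcomp,komaee,lohmann}, only abstracts or opening
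passages were available to us.
\end{remark}

\subsection{Size of the invariant set}
In \cite{source}, $\varepsilon$ is maximized subject to
\eqref{eq:lmi}. The standard bound for a linear feedback on an
ellipsoid (see, e.g., \cite{boyd}) shows that this maximum is attained
and positive.

\begin{prop}
\label{prop:level}
Let $B\neq0$, $P\succ0$ and $\rho>0$. A level $\varepsilon>0$
satisfies \eqref{eq:lmi} for some $\tau\geq0$ if and only if
\begin{equation}
\varepsilon\leq\varepsilon^*:=\rho/\kappa,
\label{eq:level}
\end{equation}
where $\kappa>0$ is the largest eigenvalue of $B^\top PB$. This is
also equivalent to $B^\top P\bxi\in\brho$ for all $\bxi\in\BP$.
\end{prop}

\begin{IEEEproof}
The maximum of $\|\by\|_2^2/V$ over $\bxi\neq\bO$ is the squared
operator norm of $B^\top P^{1/2}$, namely $\kappa$. So the blocks of
\eqref{eq:lmi} say $\tau\kappa\leq1$ and $\varepsilon\leq\tau\rho$,
while the maximum of $\|\by\|_2^2$ on $\BP$ is $\kappa\varepsilon$.
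\end{IEEEproof}

\section{Application to the quadcopter design}
\label{sec:example}

\subsection{Design data}
The matrices reported in \cite{source} for $\alpha=0.75$ and
$\alpha=1.25$ agree, up to rounding, with
\begin{equation}
P=\begin{bmatrix}
\frac{\alpha^3}{2}\bI_3&\frac{\alpha^2}{2}\bI_3\\[2pt]
\frac{\alpha^2}{2}\bI_3&\alpha\bI_3
\end{bmatrix}\succ0.
\label{eq:P}
\end{equation}
This matrix satisfies \eqref{eq:ric} with equality, since
\[
A^\top P+PA+\alpha P=
\begin{bmatrix}
\frac{\alpha^4}{2}\bI_3&\alpha^3\bI_3\\[2pt]
\alpha^3\bI_3&2\alpha^2\bI_3
\end{bmatrix}
=2PBB^\top P.
\]
Here $\kappa=\alpha$. For $\rho=2.9019$ and $\alpha=0.75$, formula
\eqref{eq:level} gives $\varepsilon^*=3.8692$, the value computed
numerically in \cite{source}.

\subsection{Exact levels and discussion}
For this design, $\varepsilon^*$ is the largest level with decay rate
$\alpha$, but it is not the largest invariant level. The factor four
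below reflects the familiar lower gain margin of one half
\cite{safonov,lohmann}; compare the over-saturation allowed in
\cite{dedona}.

\begin{prop}
Take the quadcopter data of Section~\ref{sec:model}, $P$ as in
\eqref{eq:P} with $\alpha>0$, the largest $\rho$ with
$\brho\subseteq\Vc$, and the controller of Proposition~\ref{prop:main}
with any $\gamma\geq1$. For $\varepsilon>0$:
\begin{enumerate}
\item \eqref{eq:decay} holds for all solutions starting in $\BP$ if
and only if $\varepsilon\leq\varepsilon^*$;
\item $\BP$ is invariant if and only if
$\varepsilon\leq4\varepsilon^*$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
At every state, $\|\by\|_2^2\leq\alpha V$ and
\[
\dot V=-\alpha V+2(1-k)\|\by\|_2^2.
\]
Sufficiency in 1) follows from Propositions~\ref{prop:main}
and~\ref{prop:level}. If $V\leq4\varepsilon^*$, then
$\|\by\|_2^2\leq4\rho$, so $s=1/2$ is feasible in \eqref{eq:gain} and
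$\dot V\leq-\alpha V+\|\by\|_2^2\leq0$. Hence $\BP$ is invariant for
$\varepsilon<4\varepsilon^*$. Continuous dependence on the initial
state, which holds by Remark~\ref{rem:wp}, extends this to
$\varepsilon=4\varepsilon^*$.

For necessity, maximality of $\rho$ provides a boundary point $\bw$ of
$\Vc$ with $\|\bw\|_2^2=\rho$. Since $\Vc$ is convex with the origin
in its interior, $\lambda\bw\notin\Vc$ for $\lambda>1$. Write
$\varepsilon=c^2\varepsilon^*$ with $c>1$, and take the state with
position zero and velocity $-c\bw/\alpha$. There $\by=-c\bw$,
$V=\varepsilon$ and $k=1/c$, so
\[
\dot V=\alpha(1-2/c)V.
\]
This exceeds $-\alpha V$, so \eqref{eq:decay} fails for small $t>0$.
For $c>2$ it is positive, and the solution leaves $\BP$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
The controller of Do, Blanchini and Prodan selects the largest
admissible gain up to $\gamma$. On their ellipsoid the gain one is
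admissible, and the classical gain margin then yields invariance and
exponential decay. As in \cite{source}, these guarantees concern the
continuous-time translational model, without sampling or attitude
dynamics.

\end{document}
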